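# Opacity of Parametric Discrete Event Systems over the Rational Order: A Complete Classification of Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opacity is undecidable for extended finite automata (EFAs), and Deng, Qiu and Yang recovered decidability by deleting the state parameter. We keep the state parameter, with any number of hidden components that may be rewritten at every visible step, and ask which guards can be allowed. Data range over $(\mathbb Q,<)$, and each event parameter is declared visible or hidden. Guards on the state parameter are existentially quantified conjunctions of relations from a finite set $\Gamma$ of order-definable relations. For every $\Gamma$, and every bound $m$ on the number of guard sequences that fit one observation, we determine whether current-state, initial-state and infinite-step opacity are decidable. For $2\le m<\infty$, they are decidable exactly when $\Gamma$ has one of five explicit types. Without a bound, only one type remains decidable. For the other four types we give an exponential-space algorithm, and this complexity is optimal. In particular, for $2\le m<\infty$, opacity is decidable for systems that compute minima of hidden data and for systems that compute maxima, but undecidable for systems that compute both.

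**Index Terms.** Opacity, discrete event systems, extended finite automata, register automata, temporal constraints.

## I. Introduction

A discrete event system (DES) is *opaque* if each secret behavior looks to an intruder like some non-secret behavior. For finite automata, the usual notions of opacity reduce to language inclusion and are checked by a subset construction [2], [3].

Many systems also remember data from an infinite domain, such as a password, a deadline or the best bid so far. Deng, Qiu and Yang [1] modeled them by extended finite automata (EFAs), whose states and events carry parameters. They proved that opacity of EFAs is undecidable. They also gave verification algorithms for event-parameters EFAs (EP-EFAs), which have no state parameter and so forget all data after each transition. Their paper closes by asking for a more powerful model with decidable opacity.

Removing arithmetic is not enough. An EFA that only compares values is a register automaton [4], and inclusion of register automata is undecidable even with equality and disequality tests alone [5]. Inclusion or equivalence is known to be decidable for one register, for unambiguous automata [6], [7], for session automata [8], and for automata that only test equalities positively [9]. Secret data fit these classes poorly. A system may hold several hidden values and test them against its inputs, and it then has infinitely many runs with the same observation.

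In this paper we leave the number of stored values and the number of runs free, and classify the guards instead. The data domain is $(\mathbb Q,<)$, which also covers data compared only for equality. A model class is given by two things. The first is the set $\Gamma$ of relations from which guards on the state parameter are built. The second is a bound $m$ on the *guard ambiguity*, the number of sequences of such guards that fit one observation. EP-EFAs over this domain have guard ambiguity one. The contributions are as follows.

1. We determine, for every finite $\Gamma$ of order-definable relations and every $m\in\{1,2,\dots,\infty\}$, whether current-state, initial-state and infinite-step opacity are decidable (Theorem 1).
2. For four types of guards and finite $m$, we show that the observations with no non-secret explanation are recognized by a register automaton. This gives an EXPSPACE algorithm. A matching lower bound holds for a fixed $\Gamma$.
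3. For every $\Gamma$ outside these four types and the type of positive equalities, we prove undecidability already for deterministic systems with two initial states and fully visible event labels.

The four types come from the work of Bodirsky and Kára on temporal constraint satisfaction [10], [11]. We use one of their structure theorems, and Lemma 7 adapts the peeling and contraction steps of their algorithms. The new point in that lemma is that a conflict with unboundedly many observed values can be certified with boundedly many registers. The languages that are trivial for constraint satisfaction also need a separate analysis here. That analysis (Lemmas 4 and 5) is related to the study of quantified constraints in [12]. Decidability for positive equalities is essentially the result of [9], and we prove it again for our model.

Section II presents the models, and Section III states the problem and the main theorem. Sections IV and V treat the undecidable and decidable cases, respectively. Section VI concludes.

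## II. Parametric Models

The *order type* of a tuple of rationals records which of $<,=,>$ holds between each two entries. A relation on $\mathbb Q$ is *temporal* if it is a union of order types, or equivalently, if it is first-order definable in $(\mathbb Q,<)$. We often use *homogeneity*: two tuples of the same order type differ by an automorphism of $(\mathbb Q,<)$.

Throughout, $\Gamma$ is a finite set of temporal relations. A *$\Gamma$-formula* is an existentially quantified conjunction of equalities and atoms $R(\dots)$ with $R\in\Gamma$.

**Definition 1.** A *$\Gamma$-EFA* is a tuple $E=(Q,\Sigma,k,d,Q_0,T)$. Here $Q$ is a finite set of control states, $Q_0\subseteq Q$ is the set of initial states, and $\Sigma$ is a finite set of labels. The state parameter $y$ ranges over $\mathbb Q^d$, and the visible event parameter $x$ ranges over $\mathbb Q^k$. The finite set $T$ contains two kinds of transitions.

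- A *visible* transition $q\xrightarrow{\sigma:\psi:g}q'$ has a label $\sigma$, a *public guard* $\psi(x)$, which is any temporal relation, and a *memory guard* $g(y,x,y')$, which is a $\Gamma$-formula. It leads from $(q,b)$ to $(q',b')$ and emits $\sigma\langle a\rangle$ whenever $\psi(a)$ and $g(b,a,b')$ hold.
- A *silent* transition $q\xrightarrow{\epsilon}q'$ keeps $y$ and emits nothing.

A run starts in $Q_0$ with any value of $y$. Its *observation* is the sequence that it emits.

The variables $y'$ and the quantified variables of $g$ are the hidden event parameters. In the terms of [1], each value carries a flag that the guard fixes and the observation predicate reads. The label is a further visible parameter with a finite range. Taking $|\Sigma|=1$ hides the event tags completely.

The *shape* of $\sigma\langle a\rangle$ is $\sigma$ together with the order type of $a$. The shape of an observation is taken letter by letter. A path from $Q_0$ *fits* a word of shapes if its visible transitions have the given labels and their public guards allow the given order types. The *guard word* of the path is its sequence of memory guards.

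**Definition 2.** The *guard ambiguity* of $E$ is the supremum, over all words of shapes, of the number of distinct guard words of paths that fit the word.

Guard ambiguity counts neither control paths nor values of the state parameter. If $d=0$, each memory guard can be absorbed into the public guard. Hence an EP-EFA has guard ambiguity one, however nondeterministic it is.

**Definition 3.** A temporal relation has

- *type I* if it is a conjunction of clauses
$$z\ne u_1\vee\dots\vee z\ne u_h\vee z\ge v_1\vee\dots\vee z\ge v_l;\tag{1}$$
- *type II* if it is a conjunction of clauses
$$u_1\ne u_1'\vee\dots\vee u_h\ne u_h'\vee z>v_1\vee\dots\vee z>v_l\ \ [\,\vee\ z=v_1=\dots=v_l\,],\tag{2}$$
where the bracketed disjunct is optional;
- *type I\** or *type II\** if it has type I or II, respectively, for the reversed order;
- *type III* if it is a disjunction of conjunctions of equalities.

Here $h,l\ge0$, and variables may repeat. The set $\Gamma$ has a given type if all its relations have that type.

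**Example 1.** A login service stores a hidden password $y$. The event $\mathit{fail}\langle x\rangle$ has guard $x\ne y\wedge y'=y$, the event $\mathit{ok}\langle x\rangle$ has guard $x=y=y'$, and a password change has guard $y'\ne y$. These guards have types I and II. After $n$ different failures, the intruder's estimate excludes $n$ values. So the estimates cannot be described by boundedly many stored values.

**Example 2.** A procurement auction stores the lowest sealed bid. A new bid has guard $\exists z\ y'=\min(y,z)$, and a public quote $x$ is answered according to whether $x<y$ or $y\le x$. These guards have type I, since $y'=\min(y,z)$ means
$$y\ge y'\ \wedge\ z\ge y'\ \wedge\ (y'\ge y\vee y'\ge z).$$
If the auction runs in one of finitely many hidden modes, each deterministic in the labels, its guard ambiguity is finite. For scheduling models, type II contains all ORD-Horn constraints [13].

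An operation $f:\mathbb Q^n\to\mathbb Q$ *preserves* a relation if, applied coordinatewise to $n$ tuples of the relation, it returns a tuple of the relation. It is a *polymorphism* of $\Gamma$ if it preserves every member of $\Gamma$. A unary polymorphism is an *endomorphism*. Type III is clearly the same as preservation by all maps $\mathbb Q\to\mathbb Q$.

Let $p$ be a finite tuple of rationals, called *constants*. A relation is *$p$-definable* if it is defined by a $\Gamma$-formula in which these constants may occur. An operation *fixes* $p$ if $f(c,\dots,c)=c$ for each $c$ in $p$.

Let $\mathrm{pp}$ be a binary operation that acts on tuples as follows. In $\mathrm{pp}(t,s)$, the coordinates $j$ with $t_j\le0$ are lowest and are ordered as in $t$. The other coordinates are ordered as in $s$. We need the following published results.

**Lemma 1.**

1. A temporal relation has type I if and only if it is preserved by $\mathrm{pp}$. It has type II if and only if it is preserved by a certain injective binary operation $\mathrm{ll}$ (see [14] and [15, Theorem 2.11]).
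2. If $\Gamma$ contains $<$ and has none of the types I, I\*, II, II\*, then a $\Gamma$-formula defines $\mathrm{Betw}(x,y,z)\equiv(x<y<z\vee z<y<x)$ [10].
3. Suppose that $\Gamma$ contains $\ne$ and is preserved by all permutations. Then either each relation of $\Gamma$ is a conjunction of Horn clauses over equality, or $\Gamma$-formulas define all Boolean combinations of equalities [16, Theorem 13].
4. A nonempty relation is $p$-definable if and only if it is preserved by all polymorphisms of $\Gamma$ that fix $p$ [17]. If it is a union of $n$ orbits of a group of such permutations, it suffices to consider $n$-ary polymorphisms [10].

Each type is thus described by preservation. Consequently, $\Gamma$-formulas inherit the type of $\Gamma$.

A *register automaton* has finite control and finitely many rational registers with arbitrary initial contents. A transition reads a letter from a finite alphabet and a tuple $a\in\mathbb Q^k$. It imposes a temporal relation on the old registers, $a$ and the new registers. The next fact is standard.

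**Lemma 2.** Erasing the data from the language of a register automaton gives a regular language. It is recognized by a finite automaton whose states pair a control state with an order type of the registers.

*Proof.* By homogeneity, the steps available from a register tuple, and the order types that they can lead to, depend only on its order type. ∎

## III. Problem Formulation and Assumptions

We make two assumptions, following [1].

- **Assumption 1.** The secret is specified by sets $Q_s,Q_{ns}\subseteq Q$. For initial-state opacity, they are subsets of $Q_0$.
- **Assumption 2.** The intruder knows $E$ and sees the observation of the run, but not the control state or the state parameter.

**Definition 4.** The system $E$ is

- *current-state opaque* if every run ending in $Q_s$ has the same observation as some run ending in $Q_{ns}$;
- *initial-state opaque* if every run starting in $Q_s$ has the same observation as some run starting in $Q_{ns}$;
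- *infinite-step opaque* if, whenever a run is in $Q_s$ after emitting $w$ and then emits $w'$, some run is in $Q_{ns}$ after emitting $w$ and then emits $w'$.

**Theorem 1.** *Let $\Gamma$ be a finite set of temporal relations, and let $m\in\{1,2,\dots,\infty\}$. Each of the three opacity properties is decidable for $\Gamma$-EFAs of guard ambiguity at most $m$ if and only if at least one of the following holds:*

*(a) $m=1$;*

*(b) $m<\infty$ and $\Gamma$ has type I, I\*, II or II\*;*

*(c) $\Gamma$ has type III.*

Theorem 1 follows from Theorems 2, 3 and 4 below. Its criterion is effective, because there are only finitely many clauses on a given set of variables.

**Example 3.** Let $2\le m<\infty$, and regard $\min$ and $\max$ as ternary relations with the result in the last place. Opacity is decidable for $\{\min,<,\ne\}$ and for $\{\max,<,\ne\}$. It is undecidable for $\{\min,\max\}$, because this set has none of the five types.

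- Applying $\mathrm{pp}$ to $(0,1,1)$ and $(1,0,1)$ gives three distinct values, and so does any injective operation. Hence $\max$ has none of the types I, II, II\*.
- By symmetry, $\min$ does not have type I\*.
- Neither relation is preserved by $x\mapsto-x$, which excludes type III.

We first express all three properties as inclusions. For a guard word $g=g_1\cdots g_n$, put
$$\Phi_g=\bigwedge_{i=1}^n g_i(y_{i-1},x_i,y_i).\tag{3}$$
The components of the $x_i$ are the *observed variables*. An observation $w$ with data $a_1,\dots,a_n$ is *compatible* with $g$ if $\Phi_g$ has a solution with $x_i=a_i$ for all $i$.

We read a pair $(\lambda,g)$ of a shape word and a guard word of equal length as a word over the product alphabet. For a set $K$ of such pairs, define
$$L(K)=\{w\mid w\text{ is compatible with some }g\text{ such that }(\mathrm{shape}(w),g)\in K\}.$$

**Lemma 3.** Let $E$ have guard ambiguity at most $m$. For each opacity property there are sets $K_s,K_{ns}$, recognized by finite automata with $O(|Q|)$ states, such that the property holds if and only if $L(K_s)\subseteq L(K_{ns})$. Each shape word is paired with at most $m$ guard words in $K_s\cup K_{ns}$.

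*Proof.* Let $K_s$ contain $(\lambda,g)$ when a path with guard word $g$ fits $\lambda$ and ends in $Q_s$. For initial-state opacity, require instead that it starts in $Q_s$.

For infinite-step opacity, take any path that visits $Q_s$, and insert one extra step at one such visit. This step has a new label $\#$, arbitrary data and guard $y'=y$. The shape word determines its position, so the bound $m$ is retained.

Define $K_{ns}$ in the same way. Definition 4 is then the stated inclusion. ∎

## IV. Undecidable Cases

We first show that every $\Gamma$ not of type III expresses a comparison, with the help of finitely many constants. If $\Gamma$ has none of the five types, it also expresses disjunctions of comparisons. We then reduce from a tiling problem. In this section, $r\ge2$ bounds the arities in $\Gamma$.

**Lemma 4.** Suppose that $\Gamma$ does not have type III. Then there are constants $p$ for which one of the following holds.

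- **(E)** $\Gamma$ is preserved by all permutations, and $\ne$ restricted to $I=\mathbb Q\setminus p$ is $p$-definable.
- **(S)** The relation $<$ restricted to $I=(0,1)$ is $p$-definable.
- **(W)** $\Gamma$ is preserved by all non-decreasing maps, and $\le$ restricted to $I=[0,1]$ is $p$-definable.

*Proof.* Suppose first that $\Gamma$ is preserved by all permutations, and let $p=(1,\dots,r)$. Let $e$ be an endomorphism fixing $p$, and let $x\ne y$ lie outside $p$.

If $e$ is not injective on $p\cup\{x,y\}$, then it identifies exactly one pair in one of the sets $p\cup\{x\}$, $p\cup\{y\}$, $p\cup\{x,y\}$. Using permutations and $e$, we can then identify any two values in a tuple of a relation of $\Gamma$ and keep the other values distinct. Hence all maps preserve $\Gamma$, a contradiction. So $e$ preserves $\ne$ on $I$. This relation is one orbit of the permutations fixing $p$, and Lemma 1(4) gives (E).

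Now suppose that some permutation does not preserve $\Gamma$. Let an endomorphism $e$ fix two $r$-element sets $A<B$ pointwise, and let $x,y$ lie between them. We use three observations.

- (i) If $e(x)<A$ or $e(x)>B$, then any value of a tuple can be moved to the bottom or the top, respectively.
- (ii) If $x<y$ and $A<e(y)<e(x)<B$, then any two adjacent values of a tuple can be exchanged.
- (iii) If $x<y$ and $A<e(x)=e(y)<B$, then any two adjacent values of a tuple can be merged.

In each case the tuple stays in its relation of $\Gamma$. To see this, move the chosen values to $x$, or to $x$ and $y$, by an automorphism that sends the other values into $A\cup B$. Then apply $e$. The moves in (i) generate all permutations of the values, and so do those in (ii). Hence (i) and (ii) cannot occur. The moves in (iii) generate all non-decreasing maps.

Let $p$ list the integers from $-2r$ to $2r+1$, and let $e$ fix $p$. Put $A=\{-r,\dots,-1\}$ and $B=\{2,\dots,r+1\}$. Suppose that $0<x<1$ and $e(x)<0$. If $e(x)<-r$, then (i) occurs. Otherwise (ii) occurs for the pair $0<x$, with $A$ replaced by $\{-2r,\dots,-r-1\}$. Symmetrically, $e(x)>1$ is impossible. Thus $e$ maps $[0,1]$ into itself, and by (ii) it is non-decreasing there.

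If some non-decreasing map does not preserve $\Gamma$, then (iii) shows that every such $e$ is strictly increasing on $[0,1]$. So $e$ preserves the orbit $\{0<x<y<1\}$, which gives (S).

Otherwise, let $f$ be a polymorphism fixing $p$. Any pairs $0\le x_i\le y_i\le1$ are images of $(1/3,2/3)$ under non-decreasing maps $e_i$ fixing $p$. Now $f(e_1,\dots,e_n)$ is an endomorphism fixing $p$. Therefore $f$ preserves $\{0\le x\le y\le1\}$, which gives (W). ∎

For $\lhd\in\{<,\le\}$, let $\mathrm{Or}_\lhd$ be the relation $x_1\lhd y_1\vee x_2\lhd y_2\vee x_3\lhd y_3$.

**Lemma 5.** Suppose that $\Gamma$ contains $\le$, is preserved by all non-decreasing maps, and has neither type I nor type I\*. Then $\mathrm{Or}_\le$ restricted to $[0,1]$ is $p$-definable for some $p$.

*Proof.* Every polymorphism $f$ of $\Gamma$ is monotone. For a coordinate $i$, write $f(x;b)$ for its value with $x$ in coordinate $i$ and the tuple $b$ in the other coordinates. Call $(x;b)$ *rich in direction $i$* if $f(\cdot\,;b)$ takes at least $r$ values below $f(x;b)$ and at least $r$ values above it.

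*Step 1: if $(x;b)$ is rich, then $f(x;b')=f(x;b)$ for all $b'$.*

Suppose that $b'\le b$ and $f(x;b')<f(x;b)$. Let $R\in\Gamma$, let $s,t\in R$, and let $S=\{j\mid t_j\le\theta\}$ for some $\theta$. We claim that $S$ can be *sunk*: $R$ contains a tuple in which the coordinates in $S$ are equal and lie below all others, while the others are ordered as in $s$.

For each $\ell\ne i$, some non-decreasing map sends the values at most $\theta$ to $b'_\ell$ and the other values to $b_\ell$. Apply these maps to $t$, and combine the results with $s$ by $f$. Then $R$ contains the tuple $\tilde s$ given by
$$\tilde s_j=f(s_j;b')\quad(j\in S),\qquad \tilde s_j=f(s_j;b)\quad(j\notin S).\tag{4}$$

Call $(j,j')$ an *inversion* if $j\in S$, $j'\notin S$ and $s_j\ge s_{j'}$. If there is one, fix its $j$ and choose $j'$ with $s_{j'}$ as large as possible. Collapse the interval $[s_{j'},s_j]$ to its left end. This non-decreasing map fixes the values outside $S$, creates no inversion, and makes $s_j=s_{j'}$.

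By richness, an automorphism moves this common value to $x$ and places the other values so that $f(\cdot\,;b)$ is strictly increasing on all values of the tuple. Now (4) keeps the order outside $S$, creates no inversion, and removes the inversion $(j,j')$. Repeat until no inversion is left, and then merge the values on $S$. This proves the claim.

Sink the sets $S$ in turn, with $\theta$ running down through the nonpositive values of $t$. The result has the order type of $\mathrm{pp}(t,s)$. So $\Gamma$ has type I, a contradiction.

Symmetrically, $b'\ge b$ and $f(x;b')>f(x;b)$ would give type I\*. An arbitrary $b'$ lies between $\min(b,b')$ and $\max(b,b')$, so Step 1 follows by monotonicity.

*Step 2: for all $n,M$ there is $N(n,M)$ with the following property. If $|H|\ge N(n,M)$ and a monotone $f$ is strictly increasing on the diagonal of $H^n$, then $f$ takes $M$ values on some axis-parallel line of $H^n$.*

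We use induction on $n$, the case $n=1$ being trivial. Put $h(a,b)=f(a,b,\dots,b)$ and $e(a)=h(a,a)$. Color each triple $a<c<b$ in $H$ according to whether $h(a,b)<e(c)$. Ramsey's theorem gives a homogeneous set $a_1<\dots<a_L$, with $L$ as large as needed.

If the inequality always holds, then $e(a_j)\le h(a_j,a_L)<e(a_{j+1})$ for $j\le L-2$. This gives a line with $L-2$ values. If it never holds, then $e(a_{j-1})\le h(a_1,a_j)\le e(a_j)$ for $j\ge3$. The induction hypothesis then applies to $f(a_1,\cdot,\dots,\cdot)$ on $\{a_3,a_5,\dots\}$.

*Step 3: definability.*

Let $n$ be the number of orbits of $\mathrm{Or}_\le\cap[0,1]^6$ under the order automorphisms fixing $0$ and $1$. Put $N=N(n,3r)$, and let $p$ list the integers from $-N$ to $N+1$. Fixing all of $p$ does not change these orbits. So it suffices to show that each $n$-ary polymorphism $f$ fixing $p$ preserves the relation.

Step 2, applied to $\{-N,\dots,-1\}$, gives a line in some direction $i$ with $3r$ negative values. The middle $r$ values are taken at rich points. By Step 1, $f$ is constant on $r$ hyperplanes of the form $x_i=\text{const}$, with distinct negative values. Likewise, $\{2,\dots,N+1\}$ gives $r$ hyperplanes $x_{i'}=\text{const}$ with distinct values above $1$. Hyperplanes with different values are disjoint, so $i=i'$.

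Every line in direction $i$ meets these $2r$ hyperplanes, and $f$ maps $[0,1]^n$ into $[0,1]$. So every point of $[0,1]^n$ is rich in direction $i$. By Step 1, $f$ is there a non-decreasing function of $x_i$ alone. Hence it preserves $\mathrm{Or}_\le$ on $[0,1]$. ∎

**Lemma 6.** Suppose that $\Gamma$ has none of the five types. In case (E), every Boolean combination of equalities, restricted to $I$, is $p$-definable. In cases (S) and (W), there are constants $p$ and an infinite interval $I$ with endpoints in $p$ such that $\mathrm{Or}_<$ or $\mathrm{Or}_\le$, respectively, restricted to $I$, is $p$-definable.

*Proof.* *(E).* Horn clauses over equality have type II, because $z=v$ is the conjunction of $z\ge v$ and $v\ge z$. By Lemma 1(3), $\Gamma\cup\{\ne\}$ therefore defines all Boolean combinations of equalities. Transport these definitions along a bijection $\mathbb Q\to I$ and use Lemma 4. The set $I$ itself is $p$-definable by projection.

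*(S).* By Lemma 1(2), every polymorphism $f$ of $\Gamma\cup\{<\}$ preserves $\mathrm{Betw}$. Let $a,b\in\mathbb Q^n$ differ in every coordinate, and let $\eta$ be the sign vector of $b-a$. If $c-b$ also has sign vector $\eta$, then $\mathrm{Betw}(f(a),f(b),f(c))$ holds. So $f(b)-f(a)$ and $f(c)-f(b)$ have the same nonzero sign.

Any two pairs with sign vector $\eta$ can be continued in this way by a common pair $c,c'$. Hence the sign of $f(b)-f(a)$ depends only on $\eta$. Thus $f$ aggregates $n$ strict rankings of three alternatives into one strict ranking, deciding each pair independently. It also respects unanimity, because it preserves $<$.

By Arrow's theorem [18], such a rule copies one of the rankings, say the $i$th. So $a_i<b_i$ implies $f(a)<f(b)$ whenever $a$ and $b$ differ everywhere. The implication holds for all $a,b$, since we can insert a point $c$ with $a_i<c_i<b_i$ that differs everywhere from both.

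Therefore $f$ preserves $\mathrm{Or}_<$, and this relation is definable from $\Gamma\cup\{<\}$. Transport the definition along an order isomorphism $\mathbb Q\to(0,1)$ and use Lemma 4.

*(W).* Apply Lemma 5 to $\Gamma\cup\{\le\}$. Move its constants into $(0,1)$ by an automorphism, and let $I$ be the image of its interval. The map $x\mapsto\max(0,\min(x,1))$ is an endomorphism of $\Gamma\cup\{\le\}$. So all variables of the definition may be restricted to $[0,1]$, where Lemma 4 defines $\le$. ∎

**Theorem 2.** *If $\Gamma$ does not have type III, then all three opacity properties are undecidable for $\Gamma$-EFAs. If $\Gamma$ has none of the five types, they are undecidable for $\Gamma$-EFAs with two initial states, no silent transitions, and at most one transition per state and label. Such systems have guard ambiguity at most two.*

*Proof.* It is undecidable whether a finite set of Wang tiles can tile some rectangle with matching edges and an entirely white boundary [19]. Take $p$ and $I$ from Lemma 4 for the first assertion, and from Lemma 6 for the second. Let $\lhd$ be $<$ in case (S) and $\le$ in case (W).

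*Encodings.* An *entry* is a tile with a number in $I$. A *row* is a nonempty sequence of *blocks*. In case (E), a block is one entry. In cases (S) and (W), a block is four entries with the same tile, and the numbers in a row increase strictly and lie in the interior of $I$.

An *encoding* is a nonempty sequence of rows with the following properties. Neighboring blocks match horizontally, and both ends of each row are white. The bottom of the first row and the top of the last row are white. An encoding is *good* if all rows have the same length and the tiles match vertically. Each tiling has a *canonical* encoding, in which all rows use the same sequence of distinct numbers.

*Alarms.* We define a test with two properties: it never raises an alarm on a canonical encoding, and it can raise one on every encoding that is not good.

In case (E), choose $t_1,t_2\in I$, and mark each entry by which of them its number equals. Raise an alarm if $t_1$ occurs twice in a row. Also raise one if, for two consecutive rows,

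- $t_1$ occurs in only one of them, or
- $t_1$ and $t_2$ occur in opposite orders, or
- the tiles at $t_1$ do not match vertically.

Exactly the canonical encodings admit no alarm.

In cases (S) and (W), choose $t\in I$ and give each entry one mark. An entry with number $a$ may be marked *low* if $a\lhd t$, and *high* if $t\lhd a$. Suppose that two consecutive rows have $n$ and $n'$ low entries. Raise an alarm if

- $n-n'\equiv2\pmod4$, or
- $n\equiv2\pmod4$, $n'\ge1$, and the last low tiles of the two rows do not match vertically.

In a canonical encoding $|n-n'|\le1$. If also $n\equiv2\pmod 4$, the last low entries lie in corresponding blocks. So there is no alarm.

Conversely, suppose that no alarm is possible. Let $t$ sweep through $I$, avoiding the numbers in the encoding. The difference $n-n'$ starts at zero, changes by at most one at each number, and never equals $\pm2$. So $|n-n'|\le1$ throughout. The two row lengths are multiples of four and are therefore equal. When $n=4j+2$, both last low entries lie in block $j+1$, so these blocks match. Thus the encoding is good.

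In all cases, a tiling exists if and only if some encoding admits no alarm. The alarm is a regular property of the marked sequence of tiles and row separators. Let $\mathcal A$ be a complete deterministic automaton for it.

*The system.* There are two disjoint branches. Each emits $\mathit{start}$, then an encoding with tiles and row separators as labels, and then $\mathit{end}$. The last event leads to a final state with no outgoing transition. Both branches use the same deterministic automaton for the conditions on tiles.

Fix $o<o'$ in $I$. Each event carries a copy of $(p,o,o')$, and each entry also carries its number and the preceding number. Equalities in the memory guards store these values and enforce the repetitions. Public guards enforce the order type of $(p,o,o')$ and the conditions on the numbers. By homogeneity, we may assume that the emitted tuple is $(p,o,o')$ itself.

The secret branch does nothing else. The non-secret branch also chooses and stores $t$, or $t_1$ and $t_2$. It simulates $\mathcal A$, and emits $\mathit{end}$ only if $\mathcal A$ accepts.

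For the first assertion, keep the state of $\mathcal A$ in the control state, and use one transition for each mark. Lemma 4 supplies the guards.

For the second assertion, keep the state of $\mathcal A$ as bits in the state parameter. A variable $b\in I$ means $0$ if $b\lhd o$, and $1$ if $o'\lhd b$. In case (E), use $b=o$ and $b\ne o$ instead. The guard for a label says that some allowed mark takes the state coded by the old bits to the state coded by the new bits.

This guard is a positive Boolean combination of $\lhd$-atoms, or of equalities and disequalities in case (E). So are the initial and acceptance conditions. Put them in conjunctive normal form. Split each long clause $C\vee C'$ into
$$\exists b\ \big[(C\vee b\text{ means }0)\wedge(b\text{ means }1\vee C')\big]$$
until all clauses have at most three literals. Lemma 6 defines these clauses by finitely many fixed $\Gamma$-formulas. So the construction is effective, and each branch has at most one transition per state and label.

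*Opacity.* The non-secret branch can emit every secret observation that does not contain $\mathit{end}$, by choosing its hidden values outside the observed data. It can emit a complete encoding exactly when that encoding admits an alarm.

For initial-state opacity, let $Q_s$ and $Q_{ns}$ consist of the initial states of the secret and non-secret branches, respectively. For the other two properties, use the final states. Each property holds if and only if no tiling exists. ∎

**Remark 1.** The density of $\mathbb Q$ is essential for the positive part of Theorem 1. Over $(\mathbb Z,<)$, current-state opacity is undecidable already for $\Gamma=\{<\}$ and $m=2$.

Indeed, a chain of $c\ge1$ strict inequalities expresses $v\ge u+c$. Given a max-plus automaton with positive weights, use one component $y_q$ for each state. Require $y'_{q'}\ge y_q+c$ for each transition of weight $c$ on the current label. Treat initial and final weights in the same way, against visible values $a$ and $b$. This branch emits $\mathit{start}\langle a\rangle\,w\,\mathit{end}\langle b\rangle$ exactly when $b-a$ is at least the weight of $w$. Two branches therefore compare two max-plus automata, which is undecidable [20]. Positive weights suffice, since we can add the same constant to all weights of both automata.

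## V. Decidable Cases

Example 1 shows that the intruder's estimate may need unbounded memory. We therefore build no observer. Instead, we guess a reason why an explanation of the observation fails, and check that reason with finitely many registers.

### A. Certificates of Incompatibility

Let $\Phi$ be a finite conjunction of clauses with variables $V$, and let $V_0\subseteq V$ be the observed variables. A *link* is a pair of variables that occur in a common clause. The *classes* of a set $D$ of links are the connected components of the graph $(V,D)$.

**Definition 5.** A *certificate* is a pair $(D,\tau)$, where $D$ is a set of links and $\tau:V_0\to\{<,=,>\}$. An assignment *meets* the certificate if both of the following hold:

- observed variables in the same class have the same value;
- there is a threshold $c\in\mathbb Q$ such that the value of each $v\in V_0$ stands in relation $\tau(v)$ to $c$.

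The certificate *refutes* $\Phi$ if no solution of $\Phi$ meets it.

**Lemma 7.** Suppose that all clauses of $\Phi$ have the same type, one of I, I\*, II, II\*. An assignment $\alpha:V_0\to\mathbb Q$ fails to extend to a solution if and only if it meets a certificate that refutes $\Phi$.

*Proof.* Meeting a certificate depends only on the observed variables, which gives the "if" direction. Suppose that $\alpha$ does not extend. By symmetry, it suffices to treat types I and II.

*Type I.* For $W\subseteq V$, call a nonempty $F\subseteq W$ *free in $W$* if

- (a) no clause (1) has $z,u_1,\dots,u_h\in F$ and $v_1,\dots,v_l\in W\setminus F$, and
- (b) $F\cap V_0$ is empty or is the set of minimizers of $\alpha$ on $W\cap V_0$.

Suppose that every nonempty $W$ has a free set. Partition $V$ by repeatedly removing a set that is free in the remainder, and give the parts strictly increasing values. By (b) and density, the values can be chosen to extend $\alpha$. A false clause would have $z,u_1,\dots,u_h$ in one part and all $v_j$ in later parts, contrary to (a). So $\alpha$ would extend to a solution.

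Hence some nonempty $W$ has no free set. Let $c$ be the least value of $\alpha$ on $W\cap V_0$, or any number if this set is empty. Let $\tau$ record the comparisons of $\alpha$ with $c$. If a solution $s$ met $(\varnothing,\tau)$, it would have the same minimizers on $W\cap V_0$ as $\alpha$. Its minimizers on $W$ would then form a free set. So $(\varnothing,\tau)$ refutes $\Phi$.

*Type II.* Say that an assignment *respects* $D$ if it is constant on the observed variables of each class. Call $D$ *forced* if $\alpha$ respects $D$ and every solution that respects $D$ is constant on each whole class. The empty set is forced. Let $D$ be a maximal forced set.

A class $C$ is *anchored* if it contains an observed variable, and then $\alpha(C)$ is defined. No link joins two different anchored classes with the same value, because adding that link would give a larger forced set.

Call a clause (2) *settled* in either of two cases:

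- some $u_j$ and $u'_j$ lie in different classes;
- it has the bracketed disjunct, and $z,v_1,\dots,v_l$ lie in one class.

Call it *live* otherwise. Its *head* is the class of $z$, and its *body* consists of the classes of the $v_j$. Given a set $W$ of classes, a class in $W$ is *blocked* if it is the head of a live clause whose body is contained in $W$.

Start with the set $W$ of all classes. Repeatedly remove either one unblocked unanchored class, or all anchored classes of least value if none of them is blocked.

Suppose that $W$ becomes empty. Give the classes increasing values in the order of removal, choosing the values to extend $\alpha$. Linked variables in different classes receive different values, so every settled clause holds. Each live clause has a body class that was removed before its head, so it holds too. This contradicts the choice of $\alpha$.

The process therefore stops at a nonempty $W$, in which every unanchored class is blocked. If $W$ has anchored classes, let $c$ be their least value, and let $C_0$ be a blocked one with that value. Otherwise, choose $c$ arbitrarily. Let $\tau$ record the comparisons of $\alpha$ with $c$. We prove that $(D,\tau)$ refutes $\Phi$.

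Choose a blocking clause for each unanchored class in $W$, and for $C_0$ if it exists. Draw arcs from the head of each chosen clause to its body classes. Define a set $Z$ of classes as follows.

- *Case 1.* Some nonempty set of unanchored classes in $W$ is closed under arcs. Let $Z$ be a minimal such set. Each class in $Z$ then reaches all of $Z$.
- *Case 2.* Otherwise, each unanchored class in $W$ reaches an anchored one, so $C_0$ exists. Let $Z$ consist of $C_0$ and the classes reachable from it.

*Claim.* Let $s$ be a solution that is constant on each class. In Case 2, assume also that $s(C)\ge s(C_0)$ for all anchored $C\in Z$. Then $s$ is constant on $Z$.

To prove this, consider a class whose value is least in $Z$. If it has a chosen clause, that clause can hold only through its bracketed disjunct. Hence the least value spreads along arcs. In Case 1, it spreads over $Z$. In Case 2, it is attained at an anchored class, hence at $C_0$, and spreads from there over $Z$. This proves the claim.

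Now suppose that a solution $s$ meets $(D,\tau)$. Since $D$ is forced, $s$ is constant on classes, and $\tau$ gives the additional hypothesis of the claim. So $s$ is constant on $Z$. It follows that every chosen clause with head in $Z$ has the bracketed disjunct. It also follows, through $\tau$, that $\alpha(C)=c$ for every anchored $C\in Z$.

Let $D'$ be $D$ together with all links $\{z,v_j\}$ of these clauses. There is at least one such clause. It is live and has the bracketed disjunct, so some $v_j$ lies outside its head. Thus $D'\ne D$.

The set $D'$ merges $Z$ into one class and leaves the other classes unchanged, so $\alpha$ respects it. A solution that respects $D'$ is constant on the classes of $D$ and has equal values on the anchored classes of $Z$. By the claim, it is constant on $Z$. Hence $D'$ is forced, contrary to the maximality of $D$. ∎

### B. Verification for Types I, I\*, II and II\*

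Suppose that $\Gamma$ has one of these four types. Each memory guard is then equivalent to a conjunction of clauses of that type, so Lemma 7 applies to $\Phi_g$. Every link of $\Phi_g$ lies within one step $(y_{i-1},x_i,y_i)$.

A certificate can therefore be written as a word over a finite alphabet. Its $i$th letter lists some pairs among the $2d+k$ variables of step $i$, together with the values of $\tau$ on $x_i$. We allow all pairs within a step, since the "if" direction of Lemma 7 holds for any set of pairs.

---

**Algorithm 1.** Opacity verification for guard ambiguity at most $m<\infty$.

**Step 1)** Construct $K_s$ and $K_{ns}$ by Lemma 3.

**Step 2)** Construct a register automaton $M$ that reads data $a_1,\dots,a_n$ and a certificate word. It keeps one guessed threshold $c$ and guesses successive tuples $\hat y_0,\dots,\hat y_n\in\mathbb Q^d$. At step $i$, it checks the comparisons of $a_i$ with $c$ and the listed equalities in $(\hat y_{i-1},a_i,\hat y_i)$.

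**Step 3)** Run $M$ in parallel with the guards of an input word $g$, using $d$ further registers for the state parameter. Erase the data by Lemma 2, then determinize and complement. Call the resulting finite automaton $\mathit{Ref}$.

**Step 4)** Construct a register automaton $\mathit{Inc}$ that reads $(w,g)$, guesses a certificate word, and runs $M$ and $\mathit{Ref}$.

**Step 5)** Construct a register automaton $\mathit{Rev}$ that reads $w$ and guesses guard words $g^1,\dots,g^j$ letter by letter, where $0\le j\le m$. It checks that they include every $g$ with $(\mathrm{shape}(w),g)\in K_{ns}$. It also runs $\mathit{Inc}$ on each $(w,g^i)$.

**Step 6)** Declare $E$ opaque if and only if $\mathit{Rev}$ accepts no word of $L(K_s)$.

---

**Theorem 3.** *Let $\Gamma$ have type I, I\*, II or II\*, and fix $m<\infty$. For a $\Gamma$-EFA of guard ambiguity at most $m$, the automaton $\mathit{Rev}$ recognizes the complement of $L(K_{ns})$ with $m(d+1)$ registers. Algorithm 1 decides each opacity property in exponential space.*

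*Proof.* The tuples $\hat y_i$ of Step 2 exist exactly when observed variables in the same class have equal values. Hence $M$ accepts exactly when the data meet the certificate. Consequently, $\mathit{Ref}$ accepts a guard word $g$ with a certificate exactly when that certificate refutes $\Phi_g$. By Lemma 7, $\mathit{Inc}$ accepts exactly the incompatible pairs $(w,g)$. It has $d+1$ registers.

The first check in Step 5 is regular. Its failure is recognized by running the automaton for $K_{ns}$ on a guessed guard word and recording from which of $g^1,\dots,g^j$ that word has differed. By Lemma 3, a list of at most $m$ words suffices. So $\mathit{Rev}$ accepts $w$ exactly when $w\notin L(K_{ns})$.

The language $L(K_s)$ is recognized by a register automaton. Step 6 is therefore an emptiness test for a product of register automata, which Lemma 2 decides. Correctness follows from Lemma 3.

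Let $N$ be the size of $E$, counting $k$ and $d$ in unary. There are $2^{O(N\log N)}$ order types on $O(N)$ variables, and a guard can be evaluated on an order type in polynomial space. Each state of the determinized automata, and hence of the final product, has a description of exponential size. Successor states can be computed in exponential space. A nondeterministic search and Savitch's theorem give the bound. ∎

**Proposition 1.** For $\Gamma=\{\min,\ne\}$ and $2\le m<\infty$, each opacity property is EXPSPACE-complete.

*Proof.* The upper bound is Theorem 3. For the lower bound, consider nondeterministic automata whose states are bit vectors and whose initial states, transitions and final states are given by Boolean circuits. Their universality problem is EXPSPACE-hard, since they encode regular expressions with squaring [21] with one bit for each squaring. We may assume that the automaton is complete.

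Store a value $o$, and let a variable $b\ge o$ mean true when $b\ne o$. Conjunction is $\min$. The variable $b'$ is a negation of $b$ exactly when $\min(b,b')=o\wedge b\ne b'$. So circuits translate into $\Gamma$-formulas of linear size.

Use two branches as in Theorem 2. The secret branch emits every word $\mathit{start}\,w\,\mathit{end}$. The non-secret branch simulates the automaton in its state parameter and permits $\mathit{end}$ only in a final state. Each opacity property is equivalent to universality. ∎

**Remark 2.** The boundary in Theorem 1 differs from the boundary between P and NP-complete in [10]. Constraint satisfaction is NP-hard for $\{\min,\ne\}$, by the encoding just given, yet opacity is decidable for finite $m$. It is trivial for $\{\min,\max\}$, since constant assignments satisfy all constraints, yet opacity is undecidable for $m\ge2$.

### C. The Remaining Cases

**Theorem 4.** *The three opacity properties are decidable for $\Gamma$-EFAs of guard ambiguity one, for every $\Gamma$. If $\Gamma$ has type III, they are decidable for all $\Gamma$-EFAs.*

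*Proof.* For guard ambiguity one, the shape word determines the guard word in $K_s\cup K_{ns}$. So the inclusion of Lemma 3 holds exactly when $L(K_s\setminus K_{ns})$ is empty. Lemma 2 decides this.

Let $\Gamma$ have type III. The *pattern* of a solution of $\Phi_g$ is the set $D$ of pairs of variables that lie in a common step and have equal values. Write $\sim_D$ for connectivity through $D$, restricted to the observed variables.

For $K\in\{K_s,K_{ns}\}$, let $P(K)$ consist of the pairs $(\lambda,D)$ such that, for some $(\lambda,g)\in K$, a solution of $\Phi_g$ has pattern $D$ and has the observed order types in $\lambda$. By Lemma 2, $P(K)$ is effectively regular. We need two facts.

First, $w\in L(K)$ if and only if the data of $w$ are constant on the classes of $\sim_D$ for some $(\mathrm{shape}(w),D)\in P(K)$. Necessity is clear. For sufficiency, extend the data to an assignment that is constant on the components of $D$. In each step, it satisfies all equalities of the solution that witnesses $D$. It therefore satisfies the guard, which has type III.

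Second, for each $(\lambda,D)\in P(K)$, there is an observation of shape $\lambda$ whose equalities are exactly $\sim_D$. To obtain it, shift the components of $D$ in a witnessing solution by small amounts until they have distinct values. No order type within a step changes.

It follows that $L(K_s)\subseteq L(K_{ns})$ if and only if
$$\forall(\lambda,D)\in P(K_s)\ \ \exists D'\ \big[(\lambda,D')\in P(K_{ns})\ \wedge\ {\sim_{D'}}\subseteq{\sim_D}\big].$$
There are boundedly many variables per position, so connectivity is expressible in monadic second-order logic on finite words. The displayed condition is therefore decidable by Büchi's theorem [22]. ∎

## VI. Conclusion

We have classified the decidability of current-state, initial-state and infinite-step opacity for $\Gamma$-EFAs over $(\mathbb Q,<)$, for every finite set of temporal relations and every bound on guard ambiguity. The decidable classes answer the question of [1] for this domain. They extend EP-EFAs by any number of hidden stored values, which may be updated arbitrarily often. For each finite bound $m\ge2$, the five types cover all decidable guard languages.

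Two questions remain. One is the exact complexity for types II and III. The other is whether the certificates of Lemma 7 can be used to synthesize supervisors that enforce opacity.
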